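\documentclass{article}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\fGW}{fGW}
\DeclareMathOperator{\Cpl}{Cpl}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}_f}
\newcommand{\B}{\mathbb{B}_R}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\title{One Prototype per Class in Gromov--Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor classifier based on the Gromov--Wasserstein (GW) or fused Gromov--Wasserstein (fGW) distance compares a new graph with stored graphs of any size. We ask how many graphs must be stored if they are allowed to be synthetic, and we prove that one per class is enough. Every labeling of finitely many graphs is reproduced by the $\GW_2$ nearest neighbor rule with a single graph for each class. For $\fGW_{\alpha,1,2}$, and for $\GW_p$ with $1<p<\infty$ and $p\ne2$, two prototypes come arbitrarily close to the Bayes risk of every binary problem on finite spaces with uniform measure. For $\GW_2$, rescaling is the only obstruction, and we determine the best risk attainable with any given number of prototypes. If prototypes may carry node weights, then $N$ spaces with $n$ points, no two of them rescalings of each other, can be condensed into prototypes with $8\sqrt N+O(n\log N)$ nodes, and the order $\sqrt N$ is optimal. Likewise, a graph property computed by a circuit with $s$ gates is decided by two weighted prototypes with at most $n^3+4s$ nodes.
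\end{abstract}

\section{Introduction}

The nearest neighbor rule stores a list of labeled objects and gives a new object the label of the closest one. Hohmeier, Fraiman and Moosm\"uller \cite{HFM} studied the universal consistency of its $k$-neighbor version for graphs, using the Gromov--Wasserstein distance of M\'emoli \cite{Memoli} and the fused distance of Vayer et al.\ \cite{Vayer}. Their classifier keeps the whole sample, so each prediction solves one transport problem per training graph.

A classical way to shorten the list is to replace the sample by a few synthetic objects, called \emph{prototypes}. In $\R^d$ this has clear limits, since two prototypes can only cut out a half-space. One might expect similar limits here, because the spaces with $n$ points and uniform measure are bi-Lipschitz equivalent to a subset of a finite quotient of Euclidean space \cite{HFM}. However, a prototype may have more nodes than the data. This leads to our question: \emph{which classifiers can be obtained from a fixed number of prototypes in Gromov--Wasserstein space?} We find that on graphs, and on node-attributed graphs, one prototype per class approximates every classifier.

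\subsection{Notation and Definitions}

We write $[n]=\{1,\dots,n\}$. All metric measure spaces $\cX=(X,d_X,\mu_X)$ are finite and have full support. As in \cite{HFM}, $\X$ is the set of isomorphism classes of such spaces with uniform measure, $\X(n)$ consists of those with $n$ points, and $\Y$ is the analogue of $\X$ for spaces with a feature map $f:X\to\R^d$, $d\ge1$. A space is \emph{weighted} if its measure need not be uniform. A \emph{graph} is a connected simple graph with the shortest path metric and the uniform measure.

Put $z_\cX(x,x')=(d_X(x,x'),f(x))$, omitting the second entry if there are no features. For a cost function $c$, let
\[
C(\cX,\cP)=\min_{\pi\in\Cpl(\mu_X,\mu_P)}\ \sum_{x,x',u,u'}c\big(z_\cP(u,u')-z_\cX(x,x')\big)\,\pi(x,u)\,\pi(x',u'),
\]
where $\Cpl$ denotes the set of couplings. We treat three settings, of which the first and the last are those of \cite{HFM}.
\begin{itemize}
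\item[(I)] The space is $\X$ and $c(t)=t^2$, so $C=\GW_2^2$.
\item[(II)] The space is $\X$ and $c(t)=|t|^p$ with $1<p<\infty$, $p\neq2$, so $C=\GW_p^p$.
\item[(III)] The space is $\Y$ and $c(t,y)=(\alpha t^2+(1-\alpha)\|y\|^2)^{1/2}$ with $0<\alpha<1$, so $C=\fGW_{\alpha,1,2}$.
\end{itemize}

\begin{Def}
An \emph{$r$-prototype rule} consists of labeled objects $\cP_1,\dots,\cP_r$. It gives $\cX$ the label of the first $\cP_i$ that minimizes $C(\cX,\cP_i)$. Unless they are called weighted, the prototypes belong to $\X$, or to $\Y$ in setting (III).
\end{Def}

Given the distribution of a pair $(\cX,Y)$ with $Y\in\{0,1\}$, the risk of a Borel classifier $g$ is $L(g)=\mathbf P(g(\cX)\ne Y)$. We denote the Bayes risk by $L^*$, and the infimum of the risks of all $r$-prototype rules by $L_r^*$.

For $\cX\in\X$ and $t>0$, let $t\cX$ be $\cX$ with all distances multiplied by $t$. We call $\cX$ and $t\cX$ \emph{homothetic}. Non-isomorphic graphs are never homothetic, because edges have length $1$. We let $0\cX$ be the one-point space $\ast$.

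\begin{Def}
A classifier $g$ on $\X$ has \emph{fewer than $r$ changes on rays} if there are no $\cX$ and $0\le t_0<\dots<t_r$ with $g(t_i\cX)\neq g(t_{i-1}\cX)$ for all $i\in[r]$.
\end{Def}

\subsection{Main Results}

Our first result concerns finite data sets. The spaces in it may have different numbers of points.

\begin{Thm}\label{thm:fit}
Let $\cX_1,\dots,\cX_N\in\X$ be pairwise non-homothetic, for example pairwise non-isomorphic graphs, with arbitrary labels $Y_1,\dots,Y_N\in[r]$. There are graphs $\cP_1,\dots,\cP_r$ of diameter at most two, all with the same number of nodes, such that
\[
\GW_2(\cX_i,\cP_{Y_i})<\GW_2(\cX_i,\cP_y)\qquad\text{for all $i$ and all $y\ne Y_i$.}
\]
\end{Thm}

The second result determines $L_r^*$ for $r\ge2$ in all three settings.

\begin{Thm}\label{thm:risk}
The following hold for every distribution of $(\cX,Y)$.
\begin{enumerate}
\item[(a)] In settings (II) and (III), $L_2^*=L^*$.
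\item[(b)] In setting (I),
\[
L_r^*=\inf\{L(g): g\text{ is Borel and has fewer than $r$ changes on rays}\},
\]
and $L_r^*$ is unchanged if the prototypes must be graphs. In particular, $L_2^*=L^*$ if $\cX$ is almost surely a graph, or almost surely has diameter one.
\end{enumerate}
\end{Thm}

Thus $p=2$ is exceptional among the exponents $1<p<\infty$. By (b), $r$ prototypes cannot fit $r+1$ two-point spaces whose labels alternate as the diameter grows.

\begin{Cor}\label{cor:cons}
In settings (II) and (III), and on the space of graphs in setting (I), there is a learning rule that always outputs a $2$-prototype rule and is universally strongly consistent. That is, for i.i.d.\ data from any distribution, its risk converges to $L^*$ almost surely.
\end{Cor}

The prototypes behind these results are very large. With node weights, we obtain prototypes whose size has the optimal order.

\begin{Thm}\label{thm:size}
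Let $n\ge3$ and $N\ge2$. If the spaces in Theorem \ref{thm:fit} lie in $\X(n)$, then its inequalities are satisfied by weighted prototypes that each have at most
\[
8\lceil\sqrt N\,\rceil+n(2\log_2N+5)
\]
nodes. Conversely, some $N$ pairwise non-homothetic spaces in $\X(n)$ have a binary labeling that is not reproduced under $\GW_2$ by any two weighted prototypes with at most $\sqrt{N/2}-1$ nodes each.
\end{Thm}

\begin{Thm}\label{thm:circuit}
Let $n\geq2$, and let $g$ be a binary classifier of graphs with $n$ nodes. Suppose that a circuit with $s$ two-input NAND gates computes $g$ from the adjacency matrix, for every ordering of the nodes. Then, on graphs with $n$ nodes, $g$ equals a $\GW_2$ rule with two weighted prototypes, each with at most $n^3+4s$ nodes.
\end{Thm}

In particular, every polynomial-time graph property is decided, for each $n$, by comparing the distances to two weighted spaces with polynomially many nodes.

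\subsection{Related Work}

Condensing a training set goes back to Hart \cite{Hart}, and synthetic prototypes to Chang \cite{Chang}. Prototype rules can be universally consistent in every separable metric space \cite{HKSW}, and their compression rates are studied in \cite{KW}. In that theory the number of prototypes is allowed to grow with the sample.

The closest model to ours is that of Vincent-Cuaz et al.\ \cite{TFGW}, who learn weighted template graphs and pass the vector of fGW distances to a neural network. Their evidence for its expressive power is experimental, and includes runs with as many templates as classes. Chen et al.\ \cite{OTGNN} prove a universality theorem for Wasserstein distances to point clouds, with arbitrarily many prototypes and a nonlinear output map. Cahill et al.\ \cite{CIMP} show that $n(n-1)$ generic templates separate edge-weighted graphs with $n$ nodes under matching by permutations. Steinkamp et al.\ \cite{SROM} classify metric measure spaces using one surrogate barycenter per class. We are not aware of an earlier universality theorem with a bounded number of GW or fGW prototypes. Our proofs do not use the consistency theorems of \cite{HFM}.

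Several of our tools adapt known ideas. Lemma \ref{lem:maps} is an exact penalty argument of the kind used in integer programming \cite{Rag}. Partition problems are also encoded in GW couplings in the hardness proof of \cite{BGP}. The random graph step in Lemma \ref{lem:block} is the continuity of ground state energies in the cut norm \cite{BCLSV}. In Theorem \ref{thm:size}, the table with two indices parallels memorization by neural networks with $O(\sqrt N)$ units \cite{YSJ}, and the lower bound follows the dimension count of Sontag \cite{Sontag}. The quadratic penalty for a logic gate is due to Rosenberg \cite{Ros}.

\subsection{Outline}

Section \ref{sec:maps} gives a condition under which an optimal coupling is a map. The masses in a prototype then decide which maps are available, and its distances decide what each map costs. In Section \ref{sec:univ} we choose both so as to approximate prescribed functions, and we deduce Theorems \ref{thm:fit} and \ref{thm:risk}. In Section \ref{sec:small} a more economical choice proves Theorems \ref{thm:size} and \ref{thm:circuit}.

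\section{Optimal Couplings under a Splitting Penalty}\label{sec:maps}

In this section we prove the lemma on which both constructions rest. Let $\Omega$ be a finite set with positive weights $w_u$ that sum to one.

\begin{Def}
A map $\phi:\Omega\to[n]$ is \emph{balanced} if every fiber has weight $1/n$. For $T\ge1$, a family $q=(q_{uk})_{u\in\Omega,k\in[T]}$ of probability vectors on $[n]$ is \emph{admissible} if the averages $q_u=\frac1T\sum_kq_{uk}$ satisfy $\sum_uw_uq_u(a)=1/n$ for all $a$.
\end{Def}

Admissible families describe the couplings of $\Omega\times[T]$, with masses $w_u/T$, and the uniform measure on $[n]$. We identify a balanced map with the family $q_{uk}=\delta_{\phi(u)}$.

\begin{Lem}\label{lem:maps}
Suppose that a balanced map $\Omega\to[n]$ exists. There is $\kappa>0$, depending only on $(\Omega,w)$ and $n$, with the following property. Let $T\ge1$ and $\gamma>0$. Suppose that $\gamma_u(a,a)=0$, that $\gamma_u(a,b)\ge\gamma$ for $a\ne b$, and that $|e_{uk,vl}(a,b)|\le\kappa\gamma$. Then the minimum over admissible $q$ of
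\[
\sum_uw_u\sum_{a,b}\gamma_u(a,b)q_u(a)q_u(b)+\sum_{u,k,v,l}\frac{w_uw_v}{T^2}\sum_{a,b}e_{uk,vl}(a,b)q_{uk}(a)q_{vl}(b)
\]
is attained at a balanced map.
\end{Lem}

\begin{proof}
Choose $\kappa\le1/4$ so that $4\kappa$ is at most every nonzero value of $|w(U)-1/n|$, $U\subset\Omega$. Fix $q$, and put
\[
I=\sum_uw_u\big(1-\|q_u\|_2^2\big),\qquad \rho(\phi)=\sum_uw_u\big(1-q_u(\phi(u))\big).
\]
We claim that some balanced $\phi$ has $4\kappa\rho(\phi)\le I$. If $I\ge4\kappa$, any balanced map will do. Otherwise let $\phi(u)$ maximize $q_u$. Since $\|q_u\|_2^2\le\max_aq_u(a)$, we have $\rho(\phi)\le I<4\kappa$. By admissibility, the weight of each fiber is within $\rho(\phi)$ of $1/n$. Hence $\phi$ is balanced, and the claim follows.

Now replace $q$ by $\phi$. The first sum falls from at least $\gamma I$ to zero. The second sum is the expectation of $e_{uk,vl}(a,b)$ under a law for which $(a,b)\neq(\phi(u),\phi(v))$ has probability at most $2\rho(\phi)$. It therefore grows by at most $4\kappa\gamma\rho(\phi)\le\gamma I$.
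\end{proof}

\section{Universality of One Prototype per Class}\label{sec:univ}

Fix an integer $R\ge2$. Let $\B$ be the set of objects with at most $R$ points, nonzero distances in $[1/R,R]$, and features of norm at most $R$. After ordering its points, an object of $\B$ with $n$ points becomes an array $z_{ab}=(A_{ab},f_a)$, where $A$ is its distance matrix. These arrays form a compact set $B_n$, and the identity coupling shows that the object depends continuously on the array. Hence $\B$ is compact. As $R$ grows, these sets exhaust the whole space.

In setting (I), a function $H$ is \emph{homogeneous} if $H(t\cX)=tH(\cX)$ whenever $t\ge0$ and both sides are defined. The main step of this section is the following approximation theorem.

\begin{Thm}\label{thm:approx}
Let $F_1,\dots,F_r$ be continuous on $\B$. In setting (I), assume that each $F_i$ is a constant plus a homogeneous function. For every $\eta>0$ there are prototypes $\cP_1,\dots,\cP_r$ of equal size, a number $\eps>0$ and a function $G$ such that
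\begin{equation}\label{eq:approx}
|C(\cX,\cP_i)-G(\cX)-\eps F_i(\cX)|\le\eps\eta\qquad(\cX\in\B,\ i\in[r]).
\end{equation}
In setting (I), the prototypes can be taken to be graphs of diameter at most two.
\end{Thm}

Since $G$ does not depend on $i$, it has no effect on which prototype is nearest.

\subsection{The Block Prototype Model}

The nonzero distances of our prototypes lie in a set $S$. We take $S=\{1,2\}$ in setting (I) and $S=[R+1,2R+2]$ otherwise. Its extreme elements satisfy $s_+=2s_-$, so the triangle inequality is automatic. In setting (III), fix a feature $y_0$ with $\|y_0\|>R$. In the other settings all feature variables are omitted.

Let $\cK=[0,R]\times\{\|f\|\le R\}$, and for $z=(t,f)\in\cK$ write $c_{s,y}(z)=c((s,y)-z)$. For $\delta>0$, let $V_\delta$ be the span of the functions
\[
c_{s,y}-c_{s',y},\qquad s,s'\in S,\quad\|y-y_0\|<\delta.
\]

\begin{Lem}\label{lem:V}
The uniform closure $V$ of $V_\delta$ on $\cK$ does not depend on $\delta$. In setting (I), it is spanned by $2t-3$. In settings (II) and (III), it contains all polynomials of degree at most two. In setting (III), its restrictions to $\cK\cap\{t=0\}$ are dense among the continuous functions on that set.
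\end{Lem}

\begin{proof}
In setting (I) we have $c_1-c_2=2t-3$. In the other settings we use the Hahn--Banach theorem. Let $\sigma$ be a signed measure on $\cK$ that annihilates $V_\delta$, and put $\Lambda(s,y)=\int c_{s,y}\,d\sigma$.

In setting (II), $\Lambda$ is analytic on $(R,\infty)$ and constant on $S$, hence constant on $(R,\infty)$. Differentiating its binomial expansion gives $\binom pk(p-k)\int t^k\,d\sigma=0$ for every $k\ge0$. The coefficient is nonzero for $k=0,1,2$.

In setting (III), rescale the coordinates so that $c$ is the Euclidean norm. The function $\Lambda$ is analytic on the connected set $\R^{1+d}\setminus\cK$. Its derivative $\partial_s\Lambda$ vanishes on an open subset, hence on the whole set. So for each large $y$, $\Lambda(s,y)$ is constant in $s\in\R$. Since
\[
\Lambda(s,y)=|s|\sigma(\cK)\mp\int t\,d\sigma+o(1)\qquad(s\to\pm\infty),
\]
this constant is zero. By analyticity, $\Lambda=0$ off $\cK$. Thus $\sigma$ annihilates $V_{\delta'}$ for every $\delta'$, which proves the first assertion.

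For a unit vector $e$ we have, uniformly on $\cK$ as $\rho\to\infty$,
\[
\|\rho e-z\|=\rho-\langle e,z\rangle+\frac{\|z\|^2-\langle e,z\rangle^2}{2\rho}+O(\rho^{-2}).
\]
So $\sigma$ annihilates $1$, $\langle e,z\rangle$ and $\|z\|^2-\langle e,z\rangle^2$. The sum of the last function over an orthonormal basis is $d\|z\|^2$. Hence $\sigma$ annihilates each $\langle e,z\rangle^2$, and so all polynomials of degree at most two.

Finally, suppose that $\sigma$ is supported on $\{t=0\}$. By continuity $\Lambda$ vanishes there, so $\iint\|z-z'\|\,d\sigma\,d\sigma=0$. For a compactly supported signed measure of total mass zero on Euclidean space, this forces $\sigma=0$; this is the definiteness of the energy distance \cite{SR}.
\end{proof}

We now build prototypes out of blocks indexed by $\Omega$. Distances inside a block are shorter on average, which penalizes couplings that split it.

\begin{Lem}\label{lem:block}
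Suppose that $(\Omega,w)$ has rational weights and a balanced map to $[n]$ for each $n\le R$. Let $\theta^i_{uv}=\theta^i_{vu}\in V$ for $u,v\in\Omega$ and $i\in[r]$. Then the conclusion of Theorem \ref{thm:approx} holds for the functions
\begin{equation}\label{eq:Mi}
M_i(\cX)=\min_{\phi\ \mathrm{balanced}}\ \sum_{u,v}\theta^i_{uv}\big(z_{\phi(u)\phi(v)}\big)
\end{equation}
in place of the $F_i$.
\end{Lem}

\begin{proof}
\emph{Choice of parameters.} Put $\lambda=\frac14\min_uw_u$ and $\psi_y=c_{s_-,y}-c_{s_+,y}$. For $\|f\|\le R$, the function $c(\cdot,y_0-f)$ is strictly convex, so $\psi_{y_0}(t,f)$ is strictly increasing in $t$. By compactness there is $\gamma>0$ such that, throughout $\B$,
\[
\gamma(a,b):=\lambda\big(\psi_{y_0}(z_{ab})-\psi_{y_0}(z_{aa})\big)\ge\gamma\qquad(a\ne b).
\]
Let $\kappa$ satisfy Lemma \ref{lem:maps} for all $n\le R$, and put $\delta=\kappa\gamma/4$. By Lemma \ref{lem:V} we may assume that $\theta^i_{uv}\in V_\delta$, at the price of changing each $M_i$ by at most $\eta/2$. Then
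\[
\theta^i_{uv}=\sum_{k=1}^T\int c_{s,y_k}\,d\sigma^i_{uvk}(s),
\]
where $\|y_k-y_0\|<\delta$ and the $\sigma^i_{uvk}=\sigma^i_{vuk}$ are signed measures of mass zero on a finite set $S_0\subset S$ that contains $s_\pm$. Let $\nu_0$ be a probability measure with support $S_0$ and $\nu_0(s_+)=1/2$. For small $\eps>0$, each
\[
\nu^i_{uk,vl}=\nu_0+\one_{u=v}\frac{\lambda}{w_u}(\delta_{s_-}-\delta_{s_+})+\eps\one_{k=l}\frac{T^2}{w_uw_v}\sigma^i_{uvk}
\]
is a probability measure with support $S_0$, and $\nu^i_{uk,vl}=\nu^i_{vl,uk}$.

\emph{The averaged problem.} For $z\in B_n$ and admissible $q$, define
\[
\overline C_i(q)=\sum_{u,k,v,l}\frac{w_uw_v}{T^2}\sum_{a,b}q_{uk}(a)q_{vl}(b)\int c_{s,y_k}(z_{ab})\,d\nu^i_{uk,vl}(s).
\]
With $\bar c_y=\int c_{s,y}\,d\nu_0(s)$, write the integral as
\[
\bar c_{y_0}(z_{ab})+\one_{u=v}\frac\lambda{w_u}\psi_{y_0}(z_{ab})+e_{uk,vl}(a,b).
\]
Since $c$ is $1$-Lipschitz in the feature, $|e|\le2\delta+O(\eps)$ uniformly on $\B$. Fix $\eps$ so small that $|e|\le\kappa\gamma$. By admissibility, the first two terms contribute
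\[
\frac1{n^2}\sum_{a,b}\bar c_{y_0}(z_{ab})+\frac\lambda n\sum_a\psi_{y_0}(z_{aa})+\sum_uw_u\sum_{a,b}\gamma(a,b)q_u(a)q_u(b),
\]
and only the last sum depends on $q$. By Lemma \ref{lem:maps}, $\overline C_i$ is minimized at a balanced map. Its value at any balanced map $\phi$ is
\[
\frac1T\sum_k\Big(\frac1{n^2}\sum_{a,b}\bar c_{y_k}(z_{ab})+\frac\lambda n\sum_a\psi_{y_k}(z_{aa})\Big)+\eps\sum_{u,v}\theta^i_{uv}(z_{\phi(u)\phi(v)}).
\]
The first term depends on neither $\phi$ nor $i$, and we call it $G(\cX)$. Thus $\min_q\overline C_i(q)=G+\eps M_i$.

\emph{Sampling the prototype.} Take $m$ large, with all $mw_u/T$ integers. Divide $m$ nodes of equal mass into groups $(u,k)$ of these sizes, and give group $(u,k)$ the feature $y_k$. For each unordered pair of distinct nodes $\xi,\xi'$, draw the distance $D_{\xi\xi'}$ independently from the law $\nu^i_{\xi\xi'}$ attached to their two groups. Put $D_{\xi\xi}=0$. This defines $\cP_i$.

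For $s\in S_0$, let $\Delta^s_{\xi\xi'}=\one_{D_{\xi\xi'}=s}-\nu^i_{\xi\xi'}(s)$. Given two sets of nodes $U,U'$, Hoeffding's inequality shows that the off-diagonal sum of $\Delta^s$ over $U\times U'$ exceeds $2m^{3/2}$ in absolute value with probability at most $2e^{-4m}$. There are $4^m$ pairs of sets. So, with probability tending to one, bilinearity gives
\[
|x^{\top}\Delta^sx'|\le3m^{3/2}\qquad\text{for all $s\in S_0$ and $x,x'\in[0,1]^m$.}
\]
A coupling with $\cX$ assigns a probability vector $q_\xi$ to each node. Its group averages form an admissible family $q$, and every admissible family arises in this way. The cost of the coupling minus $\overline C_i(q)$ equals
\[
\sum_{s,k,a,b}c_{s,y_k}(z_{ab})\frac1{m^2}\sum_{\xi\text{ of type }k}\ \sum_{\xi'}q_\xi(a)\Delta^s_{\xi\xi'}q_{\xi'}(b)+O(1/m).
\]
Here the type of a node in group $(u,k)$ is $k$, and the last term comes from $D_{\xi\xi}=0$. The whole expression is $O(m^{-1/2})$, uniformly over couplings and over $\B$, so it is below $\eps\eta/2$ in absolute value for large $m$.

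In setting (I), with probability tending to one, any two nodes are also at distance $1$ from a common third node. Then $D$ is the shortest path metric of a graph of diameter at most two.
\end{proof}

Next we choose weights for which a balanced map must select one item from a list.

\begin{Lem}\label{lem:select}
Let $\Omega=\prod_{j\in J}[n_j]$, where $J$ is finite and $n_j\ge2$. There are positive rational weights on $\Omega$ such that, for $2\le n\le R$, the balanced maps to $[n]$ are exactly the maps $u\mapsto\tau(u_j)$, where $j\in J$ and $\tau:[n_j]\to[n]$ has fibers of equal size.
\end{Lem}

\begin{proof}
Let $\mathcal A$ be the affine space of all $w\in\R^\Omega$ whose marginal on each coordinate is the uniform probability. Suppose that $w\mapsto w(U)$ is constant on $\mathcal A$. Then $\one_U$ lies in the span of the constraints, so $\one_U(u)=\sum_jh_j(u_j)$. If two of the $h_j$ were nonconstant, this sum would take at least three values. Hence $U$ depends on at most one coordinate.

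For any other $U$, the equation $w(U)=1/n$ defines a proper affine subspace of $\mathcal A$. Rational points are dense in $\mathcal A$, so we can pick a positive rational $w\in\mathcal A$ that avoids these finitely many subspaces. Every fiber of a balanced map then depends on one coordinate. Nonempty sets that depend on different coordinates intersect, so all fibers depend on the same one. The uniform marginals now give the statement.
\end{proof}

For $2\le n\le R$, let $\mathcal L_n$ be the space of functions on $B_n$ of the form
\begin{equation}\label{eq:L}
\ell(z)=\sum_{a,b}\theta_{ab}(z_{ab}),\qquad\theta_{ab}=\theta_{ba}\in V,\quad\sum_{a,b}\theta_{ab}=0.
\end{equation}
Let $\mathcal M_n$ be the set of minima of finitely many members of $\mathcal L_n$. It is closed under sums, minima, positive multiples and reorderings of the points.

\begin{Lem}\label{lem:dense}
The space $\mathcal L_n$ contains every $A_{ab}$. The uniform closure of $\mathcal M_n-\mathcal M_n$ contains every continuous homogeneous function on $B_n$ in setting (I), and every continuous function on $B_n$ in settings (II) and (III).
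\end{Lem}

\begin{proof}
For $\theta\in V$ and $a\ne b$, the space $\mathcal L_n$ contains
\[
\theta(z_{ab})+\theta(z_{ba})-\theta(z_{aa})-\theta(z_{bb})\qquad\text{and}\qquad\theta(z_{aa})-\theta(z_{bb}).
\]
By Lemma \ref{lem:V}, it contains $A_{ab}$. In settings (II) and (III) it contains $A_{ab}^2$, and in setting (III) it contains the coordinates of $A_{ab}(f_a+f_b)$ and of $f_a-f_b$.

The vector space $\mathcal M_n-\mathcal M_n$ is a lattice, because
\[
\min(h_1-h_1',h_2-h_2')=\min(h_1+h_2',h_2+h_1')-(h_1'+h_2').
\]
A continuous function on a compact space lies in the closure of a lattice of continuous functions if, at any two points, it agrees with some member of the lattice \cite{Stone}. So let $z,z'\in B_n$. If the evaluations at $z$ and $z'$ are linearly independent on $\mathcal L_n$, any two values can be matched. Otherwise, since $A_{12},A'_{12}>0$, there is $t>0$ with $\ell(z')=t\ell(z)$ for all $\ell\in\mathcal L_n$. In particular $A'=tA$. In setting (I), a multiple of $A_{12}$ then matches a given homogeneous function at both points. In the other settings, $A_{12}^2$ gives $t=1$, and the remaining functions listed above give $z=z'$.
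\end{proof}

\subsection{Proof of the Approximation Theorem}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
By Lemma \ref{lem:V}, there is $\theta^i_0\in V$ such that
\[
\bar\theta^i(\cX)=\frac1{n^2}\sum_{a,b}\theta^i_0(z_{ab})
\]
is within $\eta/2$ of $F_i$ on the one-point objects of $\B$. In setting (I) we take $\theta^i_0=F_i(\ast)(1-2t/3)$, so that $F_i-\bar\theta^i$ is homogeneous.

Fix $2\le n\le R$. By Lemma \ref{lem:dense}, choose $h_i,h_i'\in\mathcal M_n$ with $h_i-h_i'$ within $\eta/2$ of $F_i-\bar\theta^i$. After averaging over all orderings, $h_i$ and $h_i'$ are invariant under reordering. Put $G_n=\sum_{i'}h'_{i'}$ and $H_{in}=h_i+\sum_{i'\ne i}h'_{i'}\in\mathcal M_n$. Then
\begin{equation}\label{eq:H}
|\bar\theta^i+H_{in}-G_n-F_i|\le\eta/2\quad\text{on }B_n.
\end{equation}
Write $H_{in}=\min_{j\in J_n}\ell^{ij}$ with $\ell^{ij}\in\mathcal L_n$. By repeating terms, we may take the index sets $J_n$ independent of $i$. We also take them disjoint, and put $n_j=n$ for $j\in J_n$. Let $\theta^{ij}_{ab}$ be coefficients of $\ell^{ij}$ as in \eqref{eq:L}.

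For $n=R-1,\dots,2$ in turn, subtract one large multiple of $\sum_{a,b}A_{ab}$ from $G_n$ and from every $\ell^{ij}$ with $j\in J_n$, updating $H_{in}$ and the coefficients. This preserves \eqref{eq:H} and invariance, and it lets us arrange that
\begin{equation}\label{eq:priority}
H_{in}<-\sum_{a,b}\|\theta^{ij}_{ab}\|_\infty\quad\text{on $B_n$, whenever $n_j>n$.}
\end{equation}

Take $(\Omega,w)$ from Lemma \ref{lem:select} with $J=\bigcup_nJ_n$, and define
\[
\theta^i_{uv}=w_uw_v\theta^i_0+\sum_{j\in J}\frac{n_j^2}{|\Omega|^2}\,\theta^{ij}_{u_jv_j}.
\]
For a balanced map $\phi(u)=\tau(u_j)$ we have
\[
\sum_{u,v}\theta^i_{uv}(z_{\phi(u)\phi(v)})=\bar\theta^i(\cX)+\sum_{a,b\in[n_j]}\theta^{ij}_{ab}(z_{\tau(a)\tau(b)}).
\]
Indeed, once $u_j$ and $v_j$ are fixed, the terms from any other index $j'$ add up to a multiple of $\sum_{a,b}\theta^{ij'}_{ab}=0$.

Let $\cX$ have $n\ge2$ points. If $n_j=n$, then $\tau$ is a permutation, and the minimum of the last sum over such $j$ and $\tau$ is $H_{in}(\cX)$. If $n_j>n$, the sum is larger by \eqref{eq:priority}. So the function \eqref{eq:Mi} equals $\bar\theta^i+H_{in}$. On one-point objects it equals $\bar\theta^i$, and we put $G_1=0$. Now apply Lemma \ref{lem:block} with $\eta/2$, use \eqref{eq:H}, and absorb $\eps G_n$ into $G$.
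\end{proof}

\subsection{Proof of Universality}

In setting (I), put $\|\cX\|=\GW_2(\cX,\ast)$, and $\widehat\cX=\|\cX\|^{-1}\cX$ for $\cX\ne\ast$. Rescaling is jointly continuous, since $\GW_2(s\cX,t\cZ)\le|s-t|\,\|\cX\|+t\GW_2(\cX,\cZ)$.

\begin{proof}[Proof of Theorem \ref{thm:fit}]
The spaces $\widehat\cX_i$ with $\cX_i\ne\ast$ are distinct. So for each $y\in[r]$ there are a constant $\beta_y$ and a bounded continuous function $h_y$ such that $F_y(\cX)=\beta_y+\|\cX\|h_y(\widehat\cX)$, with $F_y(\ast)=\beta_y$, satisfies $F_y(\cX_i)=\one_{y\ne Y_i}$ for all $i$. Apply Theorem \ref{thm:approx} with $\eta=1/3$ and with $R$ so large that $\B$ contains the data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Let $g$ be a Borel classifier and $\zeta>0$. By inner regularity there are compact sets $K_0,K_1$ in some $\B$ such that $g=y$ on $K_y$, and $K=K_0\cup K_1$ has probability at least $1-\zeta$.

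(a) Choose a continuous $F_0$ that equals $0$ on $K_0$ and $1$ on $K_1$, and put $F_1=1-F_0$. Theorem \ref{thm:approx} with $\eta=1/3$ gives a $2$-prototype rule that agrees with $g$ on $K$. Its risk is at most $L(g)+\zeta$.

(b) Expanding the square gives, for $t\ge0$,
\[
\GW_2^2(t\cX,\cP)=t^2\|\cX\|^2+\|\cP\|^2-2t\max_\pi\sum d_X(x,x')d_P(u,u')\pi(x,u)\pi(x',u').
\]
So on a ray the rule compares affine functions of $t$, and each prototype is selected on an interval. Hence an $r$-prototype rule has fewer than $r$ changes on rays.

Conversely, let $g$ have fewer than $r$ changes on rays. We may assume that $g(\ast)=0$ and $\ast\in K_0$. Define compact sets by $W_0=K$ and
\[
W_i=\{\cX\in K:\ t\cX\in W_{i-1}\cap K_{i\bmod2}\text{ for some }t\in[0,1]\}.
\]
If $\cZ\in W_i$, $t\ge1$ and $t\cZ\in K$, then $t\cZ\in W_i$. It follows that the sets decrease. Moreover $\ast\notin W_1$, and $W_r$ is empty by the assumption on $g$. On $W_i\setminus W_{i+1}$ we have $g=i\bmod2$, since otherwise $t=1$ would give membership in $W_{i+1}$. Choose compact sets $W_i'\subset W_i\setminus W_{i+1}$, $0\le i<r$, of total probability at least $1-2\zeta$.

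For $1\le i<r$, let $U_i=\bigcup_{j\ge i}W_j'$. For a large integer $k$, define
\[
H_i(\cX)=\max_{\cZ\in U_i}\frac{\|\cX\|}{\|\cZ\|}\Big(1+\frac1k-k\GW_2(\widehat\cX,\widehat\cZ)\Big),
\]
with $H_i(\ast)=0$, and with $H_i=0$ if $U_i$ is empty. This function is continuous and homogeneous, and $H_i>1$ on $U_i$. For large $k$ we also have $H_i<1$ on $\bigcup_{j<i}W_j'$. Otherwise compactness would give $\cX$ in this union and $\cZ\in U_i$ with $\widehat\cX=\widehat\cZ$ and $\|\cX\|\ge\|\cZ\|$. That would put $\cX$ in $W_i$, which is impossible.

Let $F_j=\sum_{i=1}^j(1-H_i)$ for $0\le j<r$. On $W_j'$ the function $F_j$ is strictly smaller than the others, with a uniform margin by compactness. Apply Theorem \ref{thm:approx} with small $\eta$, and give prototype $j$ the label $j\bmod2$. The prototypes are graphs, and the rule has risk at most $L(g)+2\zeta$.

For the last assertion of (b), observe that each set $\{t\cX:t>0\}$ contains at most one graph and at most one space of diameter one. So a Bayes classifier can be chosen constant on each of these sets, and it then has fewer than two changes on rays.
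\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cons}]
Enumerate all pairs $(\cP_0,\cP_1)$ with rational distances and features, and give $\cP_y$ the label $y$. The risks of these rules have infimum $L^*$. For graphs this follows from Theorem \ref{thm:fit}, as there are countably many graphs. In the proof of Theorem \ref{thm:risk}(a), the rule has a positive margin on $K$, so its prototypes can be replaced by nearby rational ones.

Given $N$ observations, output the first pair that has the fewest training errors among the first $N$ pairs. By Hoeffding's inequality, the probability that one of these $N$ empirical risks differs from its mean by more than $\zeta$ is at most $2Ne^{-2N\zeta^2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Small Weighted Prototypes}\label{sec:small}

In this section we work in setting (I), with data in $\X(n)$ for a fixed $n\ge2$. We replace the product in Lemma \ref{lem:select} by a small set on which a balanced map chooses a string of bits.

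\subsection{A Model with Binary Variables}

\begin{Def}
An \emph{energy} with $J$ long bits and $J'$ short bits is a function
\[
E(A,\beta)=\ell_0(A)+\sum_{j=1}^J\beta_j\ell_j(A)+A_{12}\,Q(\beta),\qquad\beta\in\{0,1\}^{J+J'},
\]
where the $\ell_j$ are linear functions of the $n\times n$ distance matrix $A$, and $Q$ is a polynomial of degree at most two. We write $E^*(\cX)$ for its minimum over all $\beta$ and all orderings of $\cX$.
\end{Def}

\begin{Lem}\label{lem:energy}
Let $E_1,\dots,E_r$ be energies with $J\ge1$ long bits and $J'$ short bits, and let $R\ge n$. There are weighted spaces $\cP_1,\dots,\cP_r$, each with $n+2nJ+4J'$ nodes, such that $\GW_2^2(\cX,\cP_i)-E_i^*(\cX)$ is independent of $i$ for every $\cX\in\X(n)\cap\B$.
\end{Lem}

\begin{proof}
\emph{Weights.} Put $k_j=n$ for a long bit and $k_j=2$ for a short bit. Let $\Omega$ consist of anchors $o_1,\dots,o_n$ and, for each bit $j$ and each $a\in[k_j]$, two nodes $u_{ja},u'_{ja}$. Write $a^+$ for the cyclic successor of $a$ in $[k_j]$. Regard the nodes as basis vectors of $\R^\Omega$, and list as $v_1,v_2,\dots$ all the vectors
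\[
u_{ja}+u'_{ja}-o_a-o_{a^+}\qquad\text{and}\qquad\sum_{a\in[k_j]}(u_{ja}-o_a).
\]
For small $\tau>0$, the vector $w=\frac1n\sum_ao_a+\sum_l\tau^lv_l$ has positive entries that sum to one. For each $U\subset\Omega$, the number $w(U)-1/n$ is a polynomial in $\tau$. Choose $\tau$ to be a root of none of the nonzero polynomials among these. Then $w(U)=1/n$ if and only if $U$ contains exactly one anchor and $\one_U$ is orthogonal to every $v_l$.

Hence $\phi:\Omega\to X$ is balanced if and only if the points $x_a=\phi(o_a)$ enumerate $X$ and, for every $j$,
\[
\{\phi(u_{ja}),\phi(u'_{ja})\}=\{x_a,x_{a^+}\}\quad(a\in[k_j]),\qquad
\{\phi(u_{ja}):a\in[k_j]\}=\{x_1,\dots,x_{k_j}\}.
\]
If $\phi(u_{ja})=x_{a^+}$, then $u_{ja^+}$ cannot also be sent to $x_{a^+}$, so it is shifted as well. Thus either $\phi(u_{ja})=x_a$ for all $a$, or $\phi(u_{ja})=x_{a^+}$ for all $a$. We record these cases as $\beta_j=0$ and $\beta_j=1$. Balanced maps therefore correspond exactly to the choices of an ordering and a string $\beta$.

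\emph{Distances.} Extend $D_\phi(u,v)=d_X(\phi(u),\phi(v))$ bilinearly to $\R^\Omega$, and put $e_{ja}=u_{ja}-o_a$. Then
\[
D_\phi(o_a,o_b)=A_{ab},\qquad D_\phi(e_{j1},e_{j'1})=-2\beta_j\beta_{j'}A_{12}.
\]
For a long bit $j$ and $a<b$, the map $\phi$ pushes $e=e_{ja}+\dots+e_{j,b-1}$ forward to $\beta_j(\delta_{x_b}-\delta_{x_a})$, so $D_\phi(e,e)=-2\beta_jA_{ab}$. Write $\langle\Gamma,\Gamma'\rangle=\sum_{u,v}w_uw_v\Gamma_{uv}\Gamma'_{uv}$. These identities give symmetric matrices $\Gamma^i$ with zero diagonal, independent of $\cX$, such that
\[
E_i(A,\beta)=-2\langle\Gamma^i,D_\phi\rangle\qquad\text{for all balanced }\phi.
\]
We also have $D_\phi(u_{11},o_1)+D_\phi(u_{11},o_2)-D_\phi(o_1,o_2)=0$. This gives a symmetric $Z$ with zero diagonal such that $\langle Z,D_\phi\rangle=0$ and $\langle Z,\one\rangle=1$, where $\one$ is the all-ones matrix. By adding a multiple of $Z$ to $\Gamma^i$, we may assume that $\langle\Gamma^i,\one\rangle=0$.

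Let $\cP_i$ be $(\Omega,w)$ with distances $M+\Gamma^i_{uv}+t_iZ_{uv}$ for $u\ne v$, where $t_i\in[-1,0]$. For large $M$ these form a metric, and
\[
\|\cP_i\|^2=M^2\sum_{u\ne v}w_uw_v+2Mt_i+\langle\Gamma^i+t_iZ,\Gamma^i+t_iZ\rangle.
\]
By the intermediate value theorem, for large $M$ we can choose $t_i$ so that the last two terms cancel. Then $\|\cP_i\|$ is independent of $i$.

\emph{Optimal couplings.} The cost of a coupling $(q_u)$ is
\begin{align*}
\|\cX\|^2+\|\cP_i\|^2-\frac{2M}{n^2}\sum_{a,b}A_{ab}
&+\sum_uw_u\sum_{a,b}2Mw_uA_{ab}\,q_u(a)q_u(b)\\
&-2\sum_{u,v}w_uw_v(\Gamma^i_{uv}+t_iZ_{uv})\sum_{a,b}A_{ab}\,q_u(a)q_v(b).
\end{align*}
For large $M$, Lemma \ref{lem:maps} applies with $T=1$ and $\gamma=2M\min_uw_u/R$. So the minimum is attained at a balanced map, where the last two sums together equal $E_i(A,\beta)$.
\end{proof}

\subsection{Proof of the Size Bounds}

\begin{proof}[Proof of Theorem \ref{thm:size}]
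\emph{Upper bound.} The long bits will identify the training space, and the short bits will look up its label in a square table.

Choose a linear function $\ell_*$ that is injective on the finite set of all distance matrices of the training spaces. Let $A^i$ be the distance matrix of $\cX_i$ that minimizes $\ell_*$. The matrices $A^i/A^i_{12}$ are distinct, so some linear $\ell$ makes the numbers $t_i=\ell(A^i)/A^i_{12}$ distinct. Renumber the data so that $t_0<\dots<t_{N-1}$. Put $h=\lceil\sqrt N\,\rceil$, and extend this to an increasing sequence $t_0,\dots,t_{h^2-1}$, with arbitrary labels for the new indices. Choose numbers $\rho_j$ with $t_j<\rho_{j+1}-\rho_j<t_{j+1}$. Then $j\mapsto\rho_j-jt_i$ has its unique minimum at $j=i$.

Put $k=\lceil\log_2h\rceil=\lceil\frac12\log_2N\rceil$. Use $2k$ long bits as the binary digits of two integers $\xi,\xi'$, and take $2h$ short bits $\omega_x,\omega'_x$, $0\le x<h$. The nonnegative quadratic polynomial
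\[
\Pi=\Big(\sum_x\omega_x-1\Big)^2+\Big(\sum_xx\omega_x-\xi\Big)^2+\Big(\sum_x\omega'_x-1\Big)^2+\Big(\sum_xx\omega'_x-\xi'\Big)^2
\]
vanishes exactly when $\xi,\xi'<h$ and the only nonzero short bits are $\omega_\xi$ and $\omega'_{\xi'}$. For each label $y$, consider the energy
\[
E_y=\Lambda^2\ell_*(A)-(\xi+h\xi')\ell(A)+A_{12}\Big(\Lambda\Pi+\sum_{x,x'}\omega_x\omega'_{x'}\big(\rho_{x+hx'}+\one_{Y_{x+hx'}\ne y}\big)\Big).
\]
For a large constant $\Lambda$, every minimizer for $\cX_i$ has $A=A^i$ and $\Pi=0$. Therefore
\[
E_y^*(\cX_i)=\Lambda^2\ell_*(A^i)+A^i_{12}\min_{0\le j<h^2}\big(\rho_j-jt_i+\one_{Y_j\ne y}\big).
\]
The minimum equals $\rho_i-it_i$ if $y=Y_i$, and is strictly larger otherwise. Lemma \ref{lem:energy} gives the required prototypes with $n+4nk+8h$ nodes, which is within the stated bound.

\emph{Lower bound.} For $1<t<2$, let $\cZ_t\in\X(n)$ have one distance equal to $t$ and all other nonzero distances equal to $1$. Since $n\ge3$, these spaces are pairwise non-homothetic. Let $1\le m\le\sqrt{N/2}-1$ and $k=\lfloor N/2\rfloor$. The rules with two weighted prototypes of at most $m$ nodes are parametrized by a semialgebraic set $\Theta$ of dimension at most $m^2+m-2<k$.

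For $\vartheta\in\Theta$, let $\partial_\vartheta$ be the boundary in $(1,2)$ of the set of $t$ for which the rule labels $\cZ_t$ by $1$. By the Tarski--Seidenberg theorem, the sets $\partial_\vartheta$ form a semialgebraic family, and each is finite. The set of pairs $(\vartheta,\mathbf t)$ with $\mathbf t\in(\partial_\vartheta)^k$ thus has dimension at most $\dim\Theta$. Its projection $\Sigma\subset\R^k$ is semialgebraic of dimension less than $k$, and so is nowhere dense; see \cite[Chapter 2]{BCR} for these facts.

Choose disjoint intervals $[a_1,b_1],\dots,[a_k,b_k]\subset(1,2)$ of positive length whose product misses $\Sigma$. Label each $\cZ_{a_i}$ by $0$ and each $\cZ_{b_i}$ by $1$, and add one more $\cZ_t$ if $N$ is odd. A rule that fits these labels has a boundary point in every interval, which contradicts their choice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circuit}]
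Take a long bit $\beta_{ab}$ for each input $a<b$ of the circuit, and a short bit for each gate. For a gate with input bits $x,x'$ and output bit $1-v$, the polynomial $xx'-2xv-2x'v+3v$ is nonnegative on bits, and it vanishes exactly when $v=xx'$. Let $\Pi$ be the sum of these polynomials, and let $\beta_{\rm out}$ be the output bit of the circuit. For $y\in\{0,1\}$, put
\[
E_y=\Lambda A_{12}+\sum_{a<b}\beta_{ab}(2A_{ab}-3A_{12})+A_{12}\big(\Pi+(\beta_{\rm out}-y)^2\big).
\]
For a large constant $\Lambda$, every minimizer for a graph $\cX$ with $n$ nodes has $A_{12}=1$. Then $2A_{ab}-3A_{12}$ equals $-1$ on edges and is positive on the other pairs. So if $\cX$ has $e$ edges, then $E_y\ge\Lambda-e$. Equality holds exactly when the long bits form the adjacency matrix, all gates are evaluated correctly, and the output is $y$. Hence $E^*_{g(\cX)}(\cX)<E^*_{1-g(\cX)}(\cX)$. Lemma \ref{lem:energy} with $R=n$ gives prototypes with $n+n^2(n-1)+4s\le n^3+4s$ nodes.
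\end{proof}

\section{Conclusions}

In Gromov--Wasserstein space, the complexity of a nearest neighbor classifier can be moved from the number of stored objects into their internal structure. One prototype per class suffices for graphs and for node-attributed graphs, and under $\GW_2$ the only obstruction comes from rescaling. These results concern exact distances, which are NP-hard to compute \cite{BGP}, so they do not by themselves give a faster classifier. The following questions remain open.

\begin{itemize}
\item How many nodes are needed in Theorem \ref{thm:fit} when the prototypes must be unweighted graphs? The upper bound in Theorem \ref{thm:size} uses weights of very different magnitudes, and the lower bound uses data with real distances.
\item What is $L_r^*$ for $\GW_1$? The splitting penalty in Lemma \ref{lem:block} relies on strict convexity, which fails for $p=1$.
\item Which classifiers remain available when the distance is replaced by the output of a local or entropic solver?
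\end{itemize}

\begin{thebibliography}{99}
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BCLSV} C. Borgs, J. Chayes, L. Lov\'asz, V. S\'os and K. Vesztergombi. Convergent sequences of dense graphs II. Multiway cuts and statistical physics. \emph{Ann. of Math.} 176, 2012.
\bibitem{BGP} J. Breitung, T. Gervens and J. P\"orzgen. Graph distortion distances, Gromov--Hausdorff and the hardness of Gromov--Wasserstein. arXiv:2610.16926.
\bibitem{CIMP} J. Cahill, J. Iverson, D. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039.
\bibitem{Chang} C.-L. Chang. Finding prototypes for nearest neighbor classifiers. \emph{IEEE Trans. Comput.} C-23, 1974.
\bibitem{OTGNN} B. Chen, G. B\'ecigneul, O.-E. Ganea, R. Barzilay and T. Jaakkola. Optimal transport graph neural networks. arXiv:2006.04804.
\bibitem{HKSW} S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. arXiv:1906.09855.
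\bibitem{Hart} P. Hart. The condensed nearest neighbor rule. \emph{IEEE Trans. Inform. Theory} 14, 1968.
\bibitem{HFM} K. Hohmeier, N. Fraiman and C. Moosm\"uller. $k$-nearest neighbors in Gromov--Wasserstein space. arXiv:2606.10295.
\bibitem{KW} O. Kerem and R. Weiss. On error and compression rates for prototype rules. arXiv:2206.08014.
\bibitem{Memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{Rag} M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. \emph{Oper. Res.} 17, 1969.
\bibitem{Ros} I. Rosenberg. Reduction of bivalent maximization to the quadratic case. \emph{Cahiers Centre \'Etudes Rech. Op\'er.} 17, 1975.
\bibitem{Sontag} E. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Comput.} 9, 1997.
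\bibitem{SROM} F. Steinkamp, L.-A. Rodr\'iguez, J. V. Otte and A. Munk. Gromov--Wasserstein barycenter surrogates: statistical methodology, distributional limits and applications. arXiv:2609.11670.
\bibitem{Stone} M. H. Stone. The generalized Weierstrass approximation theorem. \emph{Math. Mag.} 21, 1948.
\bibitem{SR} G. Sz\'ekely and M. Rizzo. Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143, 2013.
\bibitem{Vayer} T. Vayer, L. Chapel, R. Flamary, R. Tavenard and N. Courty. Optimal transport for structured data with application on graphs. \emph{ICML}, 2019.
\bibitem{TFGW} C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer and N. Courty. Template based graph neural network with optimal transport distances. arXiv:2205.15733.
\bibitem{YSJ} C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}, 2019.
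\end{thebibliography}

\end{document}
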